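\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{hyp}{Hypothesis}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\BE}{\mathbb{E}}
\newcommand{\BP}{\mathbb{P}}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\BQ}{\mathbb{Q}}
\newcommand{\PE}{\tilde{\mathbb{E}}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\poly}{poly}

\title{The cost of derandomizing terminal dimensionality reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

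\begin{document}
\maketitle

\begin{abstract}
A terminal embedding of an $n$-point set $T\subset\BR^d$ is a map $f:\BR^d\to\BR^m$ with
\[
\forall x\in T\ \forall u\in\BR^d,\quad \|x-u\|_2\le\|f(x)-f(u)\|_2\le(1+\eps)\|x-u\|_2 .
\]
A deterministic polynomial time algorithm achieves $m=O(\eps^{-4}\log n)$ \cite{MMMR18}, and a Monte Carlo algorithm achieves the optimal $m=O(\eps^{-2}\log n)$ \cite{NN19}. We show that the exponent $4$ is optimal for polynomial time deterministic and Las Vegas algorithms, unless random graphs have polynomial size certificates that they contain no clique of size $n^{1/2-\Omega(1)}$. Derandomizing the optimal bound would give such certificates for cliques of size $O(\log^6 n)$. The reduction rests on an unconditional geometric theorem: for any way of reducing dimension, the signed adjacency matrix of almost every graph is, up to a nearly optimal scaling, a convex combination of symmetrized errors made on Gram matrices. The same theorem gives an unconditional sum-of-squares lower bound, and shows under the same hypothesis that the square-root bottleneck for restricted isometries is inherent when the dictionary is part of the input.
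\end{abstract}

\section{Introduction}

Random projection is the standard way to lower the dimension of Euclidean data. By the Johnson--Lindenstrauss (JL) lemma \cite{JL84}, it maps $n$ points into dimension $O(\eps^{-2}\log n)$ with distortion $1+\eps$, and this is optimal for nearly the full range of $\eps$ \cite{LN17}. The randomness can be removed at no cost in dimension: there are only $\binom n2$ distances to watch, and a suitable projection can be found deterministically in polynomial time \cite{EIO02,Siv02}.

Elkin, Filtser and Neiman \cite{EFN17} asked for more. Given a finite set $T\subset\BR^d$ of \emph{terminals}, a map $f:\BR^d\to\BR^m$ is a \emph{terminal embedding} with distortion $1+\eps$ if
\begin{equation}\label{eq:terminal}
\forall x\in T\ \forall u\in\BR^d,\quad \|x-u\|_2\le\|f(x)-f(u)\|_2\le(1+\eps)\|x-u\|_2 .
\end{equation}
Such a map handles every future query $u$, however it is chosen. Elkin et al.\ obtained constant distortion in dimension $O(\log n)$, where $n=|T|$. Mahabadi, Makarychev, Makarychev and Razenshteyn \cite{MMMR18} obtained distortion $1+\eps$ in dimension $O(\eps^{-4}\log n)$, in deterministic polynomial time. Narayanan and Nelson then matched the JL bound.

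\begin{theorem}[\cite{NN19}]
Every set of $n>1$ terminals has a terminal embedding with distortion $1+\eps$ and $m=O(\eps^{-2}\log n)$.
\end{theorem}

As they point out, their algorithm is only Monte Carlo. It needs a random matrix to preserve norms on an entire convex hull, and no efficient way to check this is known. A terminal embedding removes the chance of failure from each query, but in optimal dimension an undetected failure may still occur in preprocessing. Later work gave faster evaluation \cite{CN21} and treated infinite terminal sets \cite{CIR24} and time series \cite{MRSS26}. To our knowledge, $O(\eps^{-4}\log n)$ has remained the best bound for polynomial time algorithms that never err, and no lower bound separated them from Monte Carlo algorithms.

We show that improving the exponent $4$ would have a surprising consequence for random graphs. We ask very little of the algorithm. It \emph{computes a terminal embedding} if it outputs rational vectors $(f(x))_{x\in T}$ that are the values of some $f$ satisfying \eqref{eq:terminal}. The map need not be linear on $T$, and the algorithm need not be able to evaluate it elsewhere. Polynomial time means polynomial in the input size and $1/\eps$.

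\begin{defn}
A time-bounded randomized algorithm is \emph{zero-error} if it always outputs either a correct answer or ``fail'', and on every input it outputs a correct answer with positive probability.
\end{defn}

This covers deterministic algorithms, Las Vegas algorithms stopped at twice their expected running time, and any method that guesses an embedding and then verifies it.

\begin{defn}
Cliques of size $k=k(n)$ are \emph{refutable} if there is a verifier, which reads an $n$-vertex graph and a certificate and runs in time $\poly(n)$, with two properties. For large $n$, no graph with a clique of size at least $k$ has an accepted certificate. A graph drawn from $G(n,1/2)$ has an accepted certificate with probability $1-o(1)$.
\end{defn}

The largest clique in $G(n,1/2)$ has size about $2\log_2 n$, but the known certificates, which come from eigenvalues and semidefinite programs, stop at order $\sqrt n$; see \cite{BHKKMP19}. The following is the nondeterministic form of the refutation version of the planted clique conjecture.

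\begin{hyp}\label{hyp}
For every constant $\alpha<1/2$, cliques of size $n^\alpha$ are not refutable.
\end{hyp}

Our main theorem is the following reduction.

\begin{theorem}\label{thm:main}
Fix $\gamma\in(0,1)$, and let $\eps=\eps(n)\in[n^{-1/2},1)$ be rational and computable in time $\poly(n)$. Suppose that for large $n$ a zero-error polynomial time algorithm computes, for any $n+1$ terminals in $\BQ^n$, a terminal embedding with distortion $1+\eps$ and $m\le(1-\gamma)n$. Then cliques of size $\eps^2n\log^5n$ are refutable.
\end{theorem}

\begin{corollary}\label{cor:main}
Suppose a zero-error polynomial time algorithm computes terminal embeddings with $m=O(\eps^{-p}\log^qn)$, for constants $p\ge2$ and $q$. Then cliques of size $n^\alpha$ are refutable for every $\alpha>1-2/p$. In particular, Hypothesis~\ref{hyp} implies $p\ge4$. If $p=2$ and $q=1$, then cliques of size $O(\log^6n)$ are refutable.
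\end{corollary}

Under the hypothesis, then, the exponents of \cite{MMMR18} and \cite{NN19} are both optimal, each for its own kind of algorithm. For example, at $\eps=n^{-0.26}$ a random projection reaches dimension $O(n^{0.52}\log n)$, while no zero-error polynomial time algorithm reaches $0.99n$.

We prove four further results.
\begin{itemize}
\item Under Hypothesis~\ref{hyp}, no zero-error polynomial time algorithm finds restricted isometries of order $k$ for a given dictionary with $k^{2-\Omega(1)}\poly(1/\delta,\log n)$ rows, where $\delta$ is the accuracy (Theorem~\ref{thm:rip}).
\item Under the ordinary planted clique conjecture, no tractable convex condition on the error in the Gram matrix can guarantee terminal embeddings with an exponent below $4$ (Theorem~\ref{thm:convex}).
\item Unconditionally, sum-of-squares proofs of degree $o(\log n)$ cannot establish the convex hull inequalities behind such embeddings (Theorem~\ref{thm:sos}).
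\item A deterministic algorithm reaches $m=O((\eps^{-2}+\eps^{-4}/t)\log n)$ at the cost of a factor $n^{O(t)}$ in time (Theorem~\ref{thm:alg}).
\end{itemize}

The closest earlier results show that planted clique makes it hard to detect a sparse principal component \cite{BR13}, or to certify the restricted isometry property of a \emph{given} matrix \cite{KZ14,WBP16}. They do not constrain an algorithm that chooses its own matrix. The idea of using nondeterministic hardness against deterministic algorithms, for a problem that random guessing solves, comes from work on range avoidance \cite{ILW23,CL24} and from Rudich's demi-bits \cite{Rud97}. Fortnow and Santhanam \cite{FS11} turned compression algorithms into certificates in a different setting. Our contribution is the geometric argument that lets an arbitrary embedding algorithm certify a graph it did not choose.

\begin{remark}
Hypothesis~\ref{hyp} is not known to follow from the ordinary planted clique conjecture. For random 3SAT, certificates do beat the known algorithms by a polynomial factor \cite{FKO06}. Corollary~\ref{cor:main} tolerates such an improvement: if cliques of size $n^\alpha$ are not refutable for even one $\alpha>0$, then $p\ge2/(1-\alpha)>2$. Some assumption about nondeterminism seems hard to avoid, since an ordinary reduction that calls the embedding algorithm would work equally well with the Monte Carlo one. Note also that the hard instances have $\eps$ polynomially small in $n$. Section~\ref{sec:alg} discusses larger $\eps$.
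\end{remark}

\subsection{Overview of approach}\label{sec:overview}

Our terminals are the origin and the columns of a well-conditioned matrix. Let $\cX_n$ be the finite set of $n\times n$ matrices $X$ whose entries are integer multiples of $n^{-3}$ and which satisfy
\[
\tfrac18 I\preceq X^\top X\preceq 2I .
\]
Let $T_X$ consist of $0$ and the columns $x_1,\dots,x_n$ of $X$. We translate a terminal embedding of $T_X$ so that $f(0)=0$, and call the matrix $Y$ with columns $f(x_i)$ its \emph{image matrix}. The \emph{error} of $Y$ is
\[
E(X,Y)=X^\top X-Y^\top Y .
\]
For a square matrix $M$, we write $M^0$ for $M$ with its diagonal replaced by zeros.

Narayanan and Nelson showed that preserving norms on a convex hull suffices for a terminal embedding. One side of such a condition is also necessary. It implies that $E(X,Y)^0$ is $O(\eps)$-flat in the following sense.

\begin{defn}
A symmetric matrix $M$ is \emph{$\theta$-flat} if $a^\top Ma\le\theta\|a\|_1^{3/2}$ for all $a\in\{-1,0,1\}^n$.
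\end{defn}

The \emph{signed adjacency matrix} $A$ of a graph has entries $1$ on edges, $-1$ on non-edges and $0$ on the diagonal. If $A/\Lambda$ is $\theta$-flat and the graph has a clique of size $s\ge2$, then $s^2/2\le s(s-1)\le\theta\Lambda s^{3/2}$, and so
\begin{equation}\label{eq:clique}
s\le4\theta^2\Lambda^2 .
\end{equation}

A run of a zero-error algorithm is thus a proof that one matrix is flat. We have no control over which matrix this is. Encoding a graph in $X$ does not help, since every $X$ has a good embedding, and the error may be unrelated to the graph.

Instead we combine many runs. Flatness survives convex combinations and conjugation by signed permutation matrices, so the algorithm in fact certifies a whole convex body of matrices. We prove that this body is always large. Call $Y$ \emph{$\gamma$-thin} if it has at most $(1-\gamma)n$ rows and $n$ columns, each of norm at most $3$.

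\begin{theorem}\label{thm:errors}
For every $\gamma\in(0,1)$ there is $C_\gamma$ such that the following holds for $n\ge C_\gamma$. Assign to each $X\in\cX_n$ an arbitrary $\gamma$-thin matrix $Y_X$, and let
\[
K=\conv\{P\,E(X,Y_X)^0P^\top:\ X\in\cX_n,\ P\text{ a signed permutation matrix}\}.
\]
If $A$ is the signed adjacency matrix of $G(n,1/2)$, then for every $\Lambda>0$,
\[
\BP(A/\Lambda\notin K)\le C_\gamma\frac{\sqrt n\log^2n}{\Lambda}.
\]
\end{theorem}

The scale is optimal up to logarithms, since a random projection to dimension $n/2$ makes errors of size $O(\sqrt{(\log n)/n})$ in each entry.

The proof has two steps. First, a fixed error matrix is compatible, even approximately, with only an $e^{-\Omega(n^2)}$ fraction of Gram matrices, because subtracting it must lower the rank. Hence there are $e^{\Omega(n^2)}$ well-separated errors, and $K$ has large mean width. Second, a convex body of large mean width may in general be very thin, but the symmetries of $K$ rule this out. Finally, Carath\'eodory's theorem writes $A/\Lambda$ as a combination of $O(n^2)$ symmetrized errors. The runs that produce them form the certificate, and \eqref{eq:clique} bounds the clique number by about $\eps^2n$.

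\section{Preliminaries}

The letters $c,C$ denote positive absolute constants that may change from line to line. Let $g$ be a standard Gaussian vector in a Euclidean space of dimension $D\ge2$. The \emph{mean width} of a bounded set $S$ is $w(S)=\BE\sup_{x\in S}\langle g,x\rangle$. For a convex body $Q$ with $0$ in its interior, put
\[
\|x\|_Q=\inf\{\lambda>0:x\in\lambda Q\},\qquad \ell(Q)=\BE\|g\|_Q,\qquad v(Q)=\Big(\frac{\vol Q}{\vol B_2^D}\Big)^{1/D}.
\]
We use the following classical results; see \cite{AGM15,Pis89} for textbook accounts.

\begin{theorem}\label{thm:gauss}
\leavevmode
\begin{enumerate}
\item (Gaussian concentration.) If $F$ is $\lambda$-Lipschitz and $\BP(F(g)\ge b)\ge1/2$, then $\BP(F(g)\le b-t)\le e^{-t^2/(2\lambda^2)}$ for $t>0$.
\item (Sudakov.) If $S$ contains $N$ points at pairwise distances at least $r$, then $w(S)\ge cr\sqrt{\log N}$.
\end{enumerate}
\end{theorem}

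\begin{theorem}\label{thm:bodies}
Let $Q$ be a convex body with $0$ in its interior.
\begin{enumerate}
\item We have $w(Q)\ge\sqrt{D/2}\cdot v(Q)$ and $\ell(Q)\ge\sqrt{D/2}\,/\,v(Q)$.
\item (Rogers--Shephard \cite{RS57}.) We have $v(Q-Q)\le4v(Q)$.
\item (Milman--Pajor \cite{MP00}.) If the centroid of $Q$ is $0$, then $v(Q\cap-Q)\ge v(Q)/2$.
\item (The $MM^*$ estimate \cite{FT79,Pis89}.) If $Q=-Q$, there is an invertible linear map $\Psi$ with $\ell(\Psi Q)\,w(\Psi Q)\le CD\log D$.
\end{enumerate}
\end{theorem}

The two bounds in the first item are Urysohn's inequality and Jensen's inequality in polar coordinates, combined with $\BE\|g\|_2\ge\sqrt{D/2}$.

Let $\Sym_n$ be the space of real symmetric $n\times n$ matrices with the Frobenius norm, and let $\Sym_n^0$ be the subspace with zero diagonal. If $Z$ is a standard Gaussian vector in $\Sym_n$, then $V=\sqrt{2/n}\,Z$ is a \emph{GOE matrix}. Its density is proportional to $\exp(-n\tr V^2/4)$, and $\|V\|_{\rm op}\le3$ with probability $1-o(1)$. We need a bound of Aizenman, Peled, Schenker, Shamis and Sodin.

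\begin{theorem}[{\cite[Theorem 1]{APSSS17}}]\label{thm:wegner}
There is an absolute constant $C_0$ such that, for every $B\in\Sym_n$ and every interval $J$, the expected number of eigenvalues of $B+V$ in $J$ is at most $C_0n|J|$.
\end{theorem}

Let $\Gamma$ be the finite group of orthogonal maps $M\mapsto PMP^\top$ of $\Sym_n^0$, where $P$ is a signed permutation matrix. A set is \emph{invariant} if $\Gamma$ preserves it.

\begin{proposition}\label{prop:group}
Let $n\ge3$. Every linear operator on $\Sym_n^0$ that commutes with $\Gamma$ is a multiple of the identity. Hence $\Gamma$ has no proper nonzero invariant subspace and no nonzero fixed vector.
\end{proposition}

\begin{proof}
Conjugation by $\mathrm{diag}(\xi)$, for $\xi\in\{-1,1\}^n$, multiplies the basis element $e_ie_j^\top+e_je_i^\top$ by $\xi_i\xi_j$. Different pairs $\{i,j\}$ give different functions of $\xi$, so a commuting operator is diagonal in this basis. Permutations act transitively on pairs, so its diagonal entries are equal. The last statement follows because the orthogonal projection onto an invariant subspace commutes with $\Gamma$.
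\end{proof}

\section{Construction of the Certificates}

Throughout, $\gamma\in(0,1)$ is fixed, $n$ is large in terms of $\gamma$, and $D=\binom n2$ is the dimension of $\Sym_n^0$.

\subsection{The Errors of an Arbitrary Dimensionality Reduction}

For $M\in\Sym_n$, let $\rho(M)$ be the Frobenius distance from $M$ to the matrices of rank at most $(1-\gamma)n$.

\begin{lemma}\label{lem:rank}
There is $\beta=\beta(\gamma)>0$ such that, for every $B\in\Sym_n$ and a GOE matrix $V$,
\[
\BP\big(\rho(B+V)\le\beta\sqrt n\big)\le e^{-\beta^2n^2/4}.
\]
\end{lemma}

\begin{proof}
Put $\eta=\gamma/(8C_0)$, and define $\beta$ by $4\beta^2=\gamma\eta^2/2$. By Theorem~\ref{thm:wegner}, the expected number of eigenvalues of $B+V$ in $[-\eta,\eta]$ is at most $\gamma n/4$. So with probability at least $1/2$ there are at most $\gamma n/2$ of them. By the Eckart--Young theorem, $\rho(B+V)^2$ is the sum of the $\lceil\gamma n\rceil$ smallest squared eigenvalues. On the event above, this is at least $\eta^2\gamma n/2=4\beta^2n$.

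Thus $\BP(\rho(B+V)\ge2\beta\sqrt n)\ge1/2$. Since $\rho(B+V)$ is a $\sqrt{2/n}$-Lipschitz function of $Z$, Gaussian concentration with $t=\beta\sqrt n$ gives the claim.
\end{proof}

It follows that the errors cannot be confined to a small set.

\begin{lemma}\label{lem:width}
Assign to each $X\in\cX_n$ a $\gamma$-thin matrix $Y_X$. Then $\mathcal E^0=\{E(X,Y_X)^0:X\in\cX_n\}$ satisfies $w(\mathcal E^0)\ge c\beta^2n^{3/2}$.
\end{lemma}

\begin{proof}
Let $\mathcal E=\{E(X,Y_X):X\in\cX_n\}$. Choose a maximal subset $\{B_1,\dots,B_N\}$ of $\mathcal E$ with pairwise distances at least $\beta\sqrt n/8$.

Consider any $V\in\Sym_n$ with $\|V\|_{\rm op}\le3$. The matrix $H=I+V/4$ has its spectrum in $[1/4,7/4]$. Round the entries of $H^{1/2}$ to multiples of $n^{-3}$, and call the result $X$. Then $\|X-H^{1/2}\|_F\le n^{-2}$, so $\|X^\top X-H\|_F\le3n^{-2}$ and $X\in\cX_n$. By maximality, $\|E(X,Y_X)-B_j\|_F\le\beta\sqrt n/8$ for some $j$. Therefore
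\[
\big\|V+4(I-B_j)-4Y_X^\top Y_X\big\|_F=4\big\|H-Y_X^\top Y_X-B_j\big\|_F\le12n^{-2}+\tfrac12\beta\sqrt n\le\beta\sqrt n .
\]
The rank of $Y_X^\top Y_X$ is at most $(1-\gamma)n$, so $\rho(4(I-B_j)+V)\le\beta\sqrt n$.

Now let $V$ be a GOE matrix. Lemma~\ref{lem:rank} and a union bound over $j$ give
\[
\tfrac12\le\BP(\|V\|_{\rm op}\le3)\le Ne^{-\beta^2n^2/4}.
\]
Hence $\log N\ge\beta^2n^2/8$, and Sudakov's inequality gives $w(\mathcal E)\ge c\beta^2n^{3/2}$.

Finally, every $E\in\mathcal E$ has $|E_{ii}|\le9$, so $\langle Z,E\rangle\le\langle Z^0,E^0\rangle+9\sum_i|Z_{ii}|$. As $Z^0$ is a standard Gaussian vector in $\Sym_n^0$, we get $w(\mathcal E^0)\ge w(\mathcal E)-9n$. For large $n$ the last term only changes $c$.
\end{proof}

Next we pass from large width to containment. The averaging step below is the standard argument for spaces with enough symmetries. Flatness is a one-sided condition, so we must also allow $K\ne-K$.

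\begin{lemma}\label{lem:contain}
Let $K\subset\Sym_n^0$ be compact, convex and invariant, with $w(K)>0$. If $A$ is the signed adjacency matrix of $G(n,1/2)$, then for every $\Lambda>0$,
\[
\BP(A/\Lambda\notin K)\le\frac{Cn^2\log^2n}{\Lambda\,w(K)} .
\]
\end{lemma}

\begin{proof}
The average of an orbit of $\Gamma$ is a fixed vector, so $0\in K$ by Proposition~\ref{prop:group}. The span of $K$ is invariant and nonzero, so $K$ is full-dimensional. Its centroid is a fixed vector, and hence equals $0$. In particular, $0$ is an interior point.

We first show that every invariant convex body $Q$ with $Q=-Q$ satisfies
\begin{equation}\label{eq:mm}
\ell(Q)\,w(Q)\le CD\log D .
\end{equation}
Take $\Psi$ from the $MM^*$ estimate. Orthogonal maps do not change $\ell$ or $w$, so by polar decomposition we may assume $\Psi$ is positive definite. By Proposition~\ref{prop:group}, the average of $\sigma^{-1}\Psi\sigma$ over $\sigma\in\Gamma$ is $(\tr\Psi/D)$ times the identity. For any $\Gamma$-invariant norm $|\cdot|$, convexity then gives
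\[
\BE|\Psi g|=\frac1{|\Gamma|}\sum_{\sigma\in\Gamma}\BE|\sigma^{-1}\Psi\sigma g|\ge\frac{\tr\Psi}{D}\,\BE|g| .
\]
Apply this to $\Psi$ and the support function of $Q$, and also to $\Psi^{-1}$ and $\|\cdot\|_Q$. We obtain
\[
\ell(\Psi Q)\,w(\Psi Q)\ge\frac{\tr\Psi^{-1}\cdot\tr\Psi}{D^2}\,\ell(Q)\,w(Q)\ge\ell(Q)\,w(Q),
\]
where the last step is Cauchy--Schwarz. This proves \eqref{eq:mm}.

Let $K_-=K\cap-K$ and $K_+=K-K$. Both satisfy \eqref{eq:mm}, and $K_-\subset K\subset K_+$. By Theorem~\ref{thm:bodies}, $v(K_+)\le8v(K_-)$, and therefore $\ell(K_+)\,w(K_-)\ge D/16$. It follows that
\[
\ell(K)\,w(K)\le\ell(K_-)\,w(K_+)=\frac{\ell(K_-)w(K_-)\cdot\ell(K_+)w(K_+)}{\ell(K_+)\,w(K_-)}\le CD\log^2D .
\]

A standard Gaussian vector $g$ in $\Sym_n^0$ has off-diagonal entries $A_{ij}|g_{ij}|$, where the signs are independent of the absolute values and $\BE|g_{ij}|=1/\sqrt\pi$. Jensen's inequality, applied conditionally on $A$, gives $\BE\|A\|_K\le\sqrt\pi\,\ell(K)$. Markov's inequality finishes the proof.
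\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:errors}]
The set $K$ is an invariant polytope containing $\mathcal E^0$. By Lemma~\ref{lem:width}, $w(K)\ge c\beta^2n^{3/2}$. Now apply Lemma~\ref{lem:contain}.
\end{proof}

\subsection{Completion of the Reduction}

From now on $\Lambda=\Lambda(n)$ is an integer, computable in time $\poly(n)$, with
\[
\Lambda=\Theta\big(\sqrt n\log^{9/4}n\big).
\]
The probability in Theorem~\ref{thm:errors} is then $o(1)$. The next proposition transfers any convex invariant guarantee of a zero-error algorithm to random graphs.

\begin{proposition}\label{prop:verifier}
Let $\mathcal S_n\subset\Sym_n^0$ be convex and invariant. Suppose a zero-error algorithm with time bound $\tau\ge n$ finds, for any $X\in\cX_n$, a rational $\gamma$-thin matrix $Y$ with $E(X,Y)^0\in\mathcal S_n$. Then there is a verifier with running time $\poly(\tau)$ such that
\begin{enumerate}
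\item every graph with an accepted certificate satisfies $A/\Lambda\in\mathcal S_n$, and
\item $G(n,1/2)$ has an accepted certificate with probability $1-o(1)$.
\end{enumerate}
\end{proposition}

\begin{proof}
A certificate consists of $D+1$ triples $(X_j,r_j,P_j)$. The verifier checks that $X_j\in\cX_n$ and that $P_j$ is a signed permutation matrix. It runs the algorithm on $X_j$ with coin tosses $r_j$, and rejects if the result is ``fail''. Otherwise it obtains $Y_j$ and forms $M_j=P_jE(X_j,Y_j)^0P_j^\top$. It accepts if $A/\Lambda\in\conv\{M_1,\dots,M_{D+1}\}$, which it decides by linear programming.

The algorithm never gives a wrong answer, whatever its coins. So each $M_j$ lies in $\mathcal S_n$, and the first claim follows by convexity. For the second, fix for each $X$ coin tosses on which the algorithm succeeds, and let $Y_X$ be its output. By Theorem~\ref{thm:errors}, $A/\Lambda\in K$ with probability $1-o(1)$. In that case Carath\'eodory's theorem supplies the triples.
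\end{proof}

It remains to show that terminal embeddings have flat errors. The following is a converse to the minimax step in \cite{MMMR18,NN19}. It does not assume linearity.

\begin{lemma}\label{lem:hull}
Let $f$ satisfy \eqref{eq:terminal} with $\eps\le1$, $0\in T$ and $f(0)=0$. If $x_1,\dots,x_r\in T$ have norm at most $R$, then for every $a\in\BR^r$,
\[
\Big\|\sum_ia_ix_i\Big\|_2^2-\Big\|\sum_ia_if(x_i)\Big\|_2^2\le16\eps R\,\|a\|_1\Big\|\sum_ia_ix_i\Big\|_2 .
\]
\end{lemma}

\begin{proof}
Write $x=\sum_ia_ix_i$ and $y=\sum_ia_if(x_i)$. We may assume $\|x\|_2>\|y\|_2$. Let $u=Rx/\|x\|_2$. By polarization, $2\langle f(u),f(x_i)\rangle-2\langle u,x_i\rangle$ equals
\[
\big(\|f(u)\|_2^2-\|u\|_2^2\big)+\big(\|f(x_i)\|_2^2-\|x_i\|_2^2\big)-\big(\|f(u)-f(x_i)\|_2^2-\|u-x_i\|_2^2\big).
\]
The first two brackets are nonnegative, and the third is at most $3\eps(2R)^2$. In the other direction, the first two are each at most $3\eps R^2$, and the third is nonnegative. Thus $|\langle f(u),f(x_i)\rangle-\langle u,x_i\rangle|\le6\eps R^2$, and
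\[
R\|x\|_2=\langle u,x\rangle\le\langle f(u),y\rangle+6\eps R^2\|a\|_1\le(1+\eps)R\|y\|_2+6\eps R^2\|a\|_1 .
\]
Since $\|y\|_2\le2R\|a\|_1$, we get $\|x\|_2-\|y\|_2\le8\eps R\|a\|_1$. Multiply by $\|x\|_2+\|y\|_2\le2\|x\|_2$.
\end{proof}

\begin{corollary}\label{cor:flat}
Let $X\in\cX_n$, and let $Y$ be the image matrix of a terminal embedding of $T_X$ with distortion $1+\eps\le2$. Then the columns of $Y$ have norm at most $3$, and $E=E(X,Y)$ satisfies
\begin{equation}\label{eq:hull}
E_{ii}\ge-6\eps\quad\text{for all }i,\qquad a^\top Ea\le24\eps\|Xa\|_2\|a\|_1\quad\text{for all }a\in\BR^n .
\end{equation}
Consequently $E^0$ is $40\eps$-flat.
\end{corollary}

\begin{proof}
We have $\|x_i\|_2\le\sqrt2$ and $\|f(x_i)\|_2\le(1+\eps)\|x_i\|_2$. This gives the bounds on the columns and the diagonal, and Lemma~\ref{lem:hull} with $R=\sqrt2$ gives the rest of \eqref{eq:hull}. If $a\in\{-1,0,1\}^n$ has $s$ nonzero entries, then $\|Xa\|_2\le\sqrt{2s}$. So $a^\top E^0a\le34\eps s^{3/2}+6\eps s\le40\eps s^{3/2}$.
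\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\mathcal S_n$ be the set of $40\eps$-flat matrices in $\Sym_n^0$. It is convex and invariant. By Corollary~\ref{cor:flat}, running the given algorithm on $T_X$ meets the assumption of Proposition~\ref{prop:verifier}. The resulting verifier runs in polynomial time, and almost all graphs have an accepted certificate. By \eqref{eq:clique}, every clique in such a graph has size at most $6400\,\eps^2\Lambda^2=O(\eps^2n\log^{9/2}n)$. For large $n$ this is less than $\eps^2n\log^5n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Choose a rational $p'>p$ with $1-2/p'<\alpha$, and let $\eps=1/\lfloor n^{1/p'}\rfloor$. On $n+1$ terminals the algorithm achieves $m=O(n^{p/p'}\log^qn)\le n/2$, while $\eps^2n\log^5n\le n^\alpha$ for large $n$. Apply Theorem~\ref{thm:main}. If $p=2$ and $q=1$, take instead $\eps=1/\lfloor b\sqrt{n/\log n}\rfloor$ for a sufficiently small constant $b>0$.
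\end{proof}

Extra terminals only add constraints. By padding, Corollary~\ref{cor:main} therefore holds even for algorithms that work only when the number of terminals exceeds a fixed power of $1/\eps$. Also, if the algorithm uses polynomial advice, the proof gives a verifier with the same advice. Under the nonuniform version of Hypothesis~\ref{hyp}, no precomputed table of good matrices of polynomial size can help.

\subsection{Dictionaries, Convex Conditions and Sum-of-Squares Proofs}

A matrix $\Pi$ is a \emph{$(k,\delta)$-restricted isometry for the dictionary $X$} \cite{CENR11} if
\[
\big|\|\Pi Xa\|_2^2-\|Xa\|_2^2\big|\le\delta\|Xa\|_2^2
\]
for all $a$ with at most $k$ nonzero entries. A random matrix with $O(k\delta^{-2}\log n)$ rows has this property. For $X\in\cX_n$, the derandomized JL lemma gives $O(k^2\delta^{-2}\log n)$ rows, by preserving the inner products of columns to within $c\delta/k$. The quadratic dependence on $k$ is known as the square-root bottleneck.

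\begin{theorem}\label{thm:rip}
Let $p<2$, $q$ and $r$ be constants. Suppose a zero-error polynomial time algorithm finds, given $X\in\cX_n$, $k$ and $\delta\in(0,1)$, a rational $(k,\delta)$-restricted isometry for $X$ with $O(k^p\delta^{-r}\log^qn)$ rows. Then Hypothesis~\ref{hyp} is false. If $r=2$, then cliques of polylogarithmic size are refutable.
\end{theorem}

\begin{proof}
Let $3\le k\le\sqrt n$ and $\delta=k/(8\Lambda)$. The number of rows is $O(k^{p-r}\Lambda^r\log^qn)$. This is $o(n)$ if $k=\lfloor n^\alpha\rfloor$ with rational $\alpha<1/2$ close enough to $1/2$, because $(p-r)\alpha+r/2$ tends to $p/2<1$. If $r=2$, it is already $o(n)$ when $k$ is a large enough power of $\log n$. In both cases $Y=\Pi X$ is $\frac12$-thin.

Let $\mathcal S_n$ consist of the $M\in\Sym_n^0$ with $a^\top Ma\le4\delta k$ for all $a\in\{-1,0,1\}^n$ having exactly $k$ nonzero entries. For such $a$, the error $E=E(X,Y)$ has $a^\top Ea\le2\delta k$. Also $|E_{ii}|\le2\delta$, so $E^0\in\mathcal S_n$ and Proposition~\ref{prop:verifier} applies. If $A/\Lambda\in\mathcal S_n$, a clique of size $k$ would give $k(k-1)\le4\delta k\Lambda=k^2/2$, which is impossible.
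\end{proof}

This theorem says nothing about explicit constructions for the single dictionary $X=I$.

The argument of \cite{MMMR18} needs only that the pairwise distances be preserved very accurately. For $X\in\cX_n$ this amounts to bounding the entries of the error, which is a tractable convex condition. One might hope to find a less wasteful condition of the same kind. The ordinary planted clique conjecture already rules this out.

\begin{theorem}\label{thm:convex}
Let $\eps\in[n^{-1/2},1)$, and let $\mathcal C_n\subset\Sym_n^0$ be a compact convex set of $40\eps$-flat matrices. Suppose that every $X\in\cX_n$ has a $\gamma$-thin $Y$ with $E(X,Y)^0\in\mathcal C_n$. Suppose also that one can find in polynomial time a point of $\mathcal C_n$ that maximizes a given linear function to any inverse polynomial accuracy. Then a randomized polynomial time algorithm accepts $G(n,1/2)$ with probability $1-o(1)$, and never accepts a graph with a clique of size at least $\eps^2n\log^5n$.
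\end{theorem}

\begin{proof}
The Minkowski average $\bar K=|\Gamma|^{-1}\sum_{\sigma\in\Gamma}\sigma\mathcal C_n$ is invariant, and $w(\bar K)=w(\mathcal C_n)$. By Lemmas~\ref{lem:width} and~\ref{lem:contain}, with probability $1-o(1)$ we have $A/\Lambda=|\Gamma|^{-1}\sum_\sigma\sigma M_\sigma$ for some $M_\sigma\in\mathcal C_n$. Flatness on vectors with two nonzero entries gives $\|M\|_F=O(n)$ for all $M\in\mathcal C_n$.

The algorithm draws $\sigma_1,\dots,\sigma_N\in\Gamma$ independently and uniformly, with $N=n^6$, and considers $\hat K=N^{-1}\sum_j\sigma_j\mathcal C_n$. For $A$ as above, the point $N^{-1}\sum_j\sigma_jM_{\sigma_j}\in\hat K$ has expected squared distance $O(n^{-4})$ from $A/\Lambda$. So with probability $1-o(1)$, the distance from $A/\Lambda$ to $\hat K$ is at most $1/n$.

Linear functions can be maximized over $\hat K$ one summand at a time. Hence the Frank--Wolfe method \cite{Jag13} finds in polynomial time a point of $\hat K$ whose squared distance from $A/\Lambda$ is within $n^{-2}$ of the minimum. The algorithm accepts if this point is within distance $2/n$ of $A/\Lambda$, which happens with probability $1-o(1)$. All points of $\hat K$ are $40\eps$-flat, so acceptance implies that $A/\Lambda$ is $42\eps$-flat. Now use \eqref{eq:clique}.
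\end{proof}

For sum-of-squares proofs no hypothesis is needed. Let $s(a)=\sum_ia_i^2$, which equals $\|a\|_1$ on $\{-1,0,1\}^n$. By the AM--GM inequality, on this set the second bound in \eqref{eq:hull} is equivalent to the family of polynomial inequalities
\begin{equation}\label{eq:poly}
\|Xa\|_2^2-\|Ya\|_2^2\le\eta\|Xa\|_2^2+\frac{144\eps^2}{\eta}s(a)^2,\qquad\eta>0 .
\end{equation}
A \emph{degree-$r$ proof} of $F\le F'$ is an identity $F'-F=\sum_jp_j^2+\sum_iq_i\cdot(a_i^3-a_i)$, where the $p_j$ and $q_i$ are real polynomials in $a$ with $\deg p_j\le r/2$ and $\deg q_i\le r-3$.

\begin{theorem}\label{thm:sos}
Fix $b\in(1/4,1/2)$, and let $\eps=n^{-b}$ and $r=o(\log n)$. For every large $n$ there is $X\in\cX_n$ with the following property. For every terminal embedding of $T_X$ with distortion $1+\eps$ and $m\le(1-\gamma)n$, one of the true inequalities \eqref{eq:poly} has no degree-$r$ proof.
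\end{theorem}

\begin{proof}
We may assume that $r\ge4$ is even. Suppose that every $X$ has such an embedding for which all of \eqref{eq:poly} have degree-$r$ proofs. Let $E$ be its error. Both $2s(a)-\|Xa\|_2^2$ and $\sum_i(E_{ii}+6\eps)a_i^2$ are sums of squares of linear forms. Taking $\eta=288\eps^2\Lambda$ in \eqref{eq:poly}, we see that for $M=E^0$ the inequality
\begin{equation}\label{eq:sos}
\Lambda\,a^\top Ma\le k\,s(a)+\tfrac12s(a)^2,\qquad\text{where } k=576\eps^2\Lambda^2+6\eps\Lambda,
\end{equation}
has a degree-$r$ proof. The matrices $M$ for which \eqref{eq:sos} has such a proof form a convex invariant set. By Theorem~\ref{thm:errors}, this set contains $A/\Lambda$ with probability $1-o(1)$.

Put $z=\sum_ia_i$. By \cite[Theorem 2.3]{BHKKMP19}, with probability $1-o(1)$ there is a linear functional $\PE$ on polynomials of degree at most $r$ with the following properties:
\begin{itemize}
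\item $\PE1=1$, and $\PE p^2\ge0$ whenever $\deg p\le r/2$;
\item if $\deg p\le r-2$, then $\PE[(a_i^2-a_i)p]=0$ for all $i$, and $\PE[a_ia_jp]=0$ for all non-edges $ij$;
\item $\PE z\ge n^{1/2-C\sqrt{r/\log n}}=n^{1/2-o(1)}$.
\end{itemize}
Fix a graph for which both events hold. Since $a_i^3-a_i=(a_i+1)(a_i^2-a_i)$, the functional respects every degree-$r$ proof. Moreover $\PE s=\PE z$, $\PE s^2=\PE z^2$ and $\PE[a^\top Aa]=\PE z^2-\PE z$. Applying $\PE$ to \eqref{eq:sos} with $M=A/\Lambda$ gives
\[
(\PE z)^2\le\PE z^2\le2(k+1)\PE z .
\]
Thus $\PE z\le2k+2=n^{1-2b+o(1)}$. This is a contradiction, since $1-2b<1/2$.
\end{proof}

\subsection{Algorithm Trading Time for Dimension}\label{sec:alg}

We close by showing what a deterministic algorithm can do with more time.

\begin{theorem}\label{thm:alg}
Given $n>1$ terminals in $\BQ^d$, a rational $\eps\in(0,1/2]$ and an integer $t\ge1$, a deterministic algorithm computes a terminal embedding with distortion $1+\eps$ and
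\[
m=O\big((\eps^{-2}+\eps^{-4}/t)\log n\big),
\]
in time polynomial in the input size, $1/\eps$ and $n^t$.
\end{theorem}

\begin{proof}
We may assume $2\le t\le\eps^{-2}$. Let $U$ be the set of normalized differences of distinct terminals. Suppose that $|\|\Pi x\|_2-\|x\|_2|=O(\eps)$ for all $x\in\conv U$. By \cite[Lemma 3.2 and the proof of Theorem 3.2]{NN19}, the map $x\mapsto(\Pi x,0)$ on the terminals then extends to $\BR^d$, preserving distances to terminals up to a factor $1\pm O(\eps)$. After rescaling the map and $\eps$, it suffices to find such a $\Pi$.

Let $m=\Theta(\eps^{-4}t^{-1}\log n)$ be a perfect square, with a large enough implied constant. Our $\Pi$ will be an $m\times d$ matrix with entries $\pm1/\sqrt m$. Write $q(x)=\|\Pi x\|_2^2-\|x\|_2^2$, and put $\delta_j=\eps^2\sqrt{jt}\le1$ for $1\le j\le t$. We first ensure that
\begin{equation}\label{eq:averages}
|q(y)|\le\delta_j\big(\|y\|_2^2+1/j\big)\quad\text{whenever $y$ is an average of $j\le t$ elements of $U$,}
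\end{equation}
with repetitions allowed. Round each such $y$ to a vector $\tilde y$ on a grid of mesh $1/\poly(d/\eps)$, with $\|y-\tilde y\|_2\le\eps^2/(6d)$. Since $\|\Pi\|_{\rm op}^2\le d$ and $\delta_j/j\ge\eps^2$, it is enough to have $|q(\tilde y)|\le\delta_j\|\tilde y\|_2^2$.

For random signs, this test fails with probability at most $2e^{-\delta_j^2m/12}\le n^{-4j}$ \cite{Ach03}. There are at most $n^{2j}$ tests for each $j$, so the expected number of failures is less than $1$. Because $\tilde y$ lies on a grid, the partial sums in each coordinate of $\Pi\tilde y$, and in $\|\Pi\tilde y\|_2^2$, take polynomially many values. Dynamic programming therefore computes each failure probability exactly, conditioned on any choice of some of the signs. The method of conditional expectations now gives \eqref{eq:averages}; compare \cite{EIO02,Siv02}.

To reach all of $\conv U$ we use Maurey's sampling argument. Write $x=\BE u$ for a random $u\in U$, and let $y$ be the average of $j$ independent copies of $u$, where $2\le j\le t$. Then
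\[
\BE q(y)=(1-1/j)\,q(x)+\BE q(u)/j,\qquad\BE\|y\|_2^2\le\|x\|_2^2+1/j .
\]
By \eqref{eq:averages}, it follows that $|q(x)|\le2\delta_j(\|x\|_2^2+4/j)$.

If $\|x\|_2^2\le2/t$, take $j=t$ to get $|q(x)|\le12\eps^2$. Otherwise take $j=\lceil2/\|x\|_2^2\rceil\le3/\|x\|_2^2$ to get $|q(x)|\le6\eps^2\sqrt{3t}\,\|x\|_2\le11\eps\|x\|_2$. In both cases $|\|\Pi x\|_2-\|x\|_2|\le11\eps$.
\end{proof}

For embeddings that are linear on the terminals, our reduction also addresses this tradeoff, including its logarithmic factor. Below, $n$ is again the ambient dimension and $N$ bounds the number of terminals.

\begin{proposition}\label{prop:linear}
Let $h=h(n)\ge1$ be an integer and let $\eps=\eps(n)\le\log^{-5/2}n$ be rational, both computable in time $\poly(n)$. Put $N=(2n+1)^h$ and $k=\lfloor h\eps^{-2}\log^{-5}n\rfloor$, and assume $k\le n$. Suppose a zero-error algorithm with time bound $\tau\ge N$ computes, for any set of at most $N$ terminals in $\BQ^n$ with $O(\log n)$-bit coordinates, a terminal embedding with distortion $1+\eps$ and $m\le n/2$ that agrees with a linear map on the terminals. Then a verifier with running time $\poly(\tau)$ certifies, for almost all graphs, that $a^\top Aa=o(k\sqrt n)$ for all $a\in\{-1,0,1\}^n$ with $k$ nonzero entries, in the sense of an upper bound.
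\end{proposition}

\begin{proof}
Given $X\in\cX_n$, use the terminals $Xb$ with $b\in\{-1,0,1\}^n$ and $\|b\|_1\le h$. By linearity their images are $Yb$, where $Y$ is the image matrix. Since $k\ge h$, each $Xa$ is a sum of at most $2k/h$ terminals, each of norm at most $\sqrt{2h}$. Lemma~\ref{lem:hull} and the bound $E_{ii}\ge-6\eps$ give
\[
a^\top E(X,Y)^0a\le64\eps k\sqrt{k/h}+6\eps k\le70k\log^{-5/2}n .
\]
These inequalities define a convex invariant set. By Proposition~\ref{prop:verifier}, the verifier certifies $a^\top Aa\le70k\Lambda\log^{-5/2}n=O(k\sqrt n\log^{-1/4}n)$.
\end{proof}

Such a certificate beats the spectral bound for sparse principal component analysis. For $k\ge\sqrt n$, the best known algorithms for the corresponding detection problem take time roughly $\exp(k^2/n)$, and low-degree calculations suggest that this is optimal \cite{DKWB24}. Suppose, as a further hypothesis, that verifiers also need time $\exp(k^2/(n\log^{O(1)}n))$. Then Proposition~\ref{prop:linear} with $\tau=N^t$ forces
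\[
n\ge\frac{\eps^{-4}\log N}{t\,\log^{O(1)}n}.
\]
This would match the second term in Theorem~\ref{thm:alg} up to factors polylogarithmic in the target dimension. We do not know how to remove the linearity assumption in this range.

\end{document}
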